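# The Exact Many-User Load of Composite Coding in Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite coding is a two-layer random binning scheme for index coding. Wan, Tuninetti and Piantanida reported that they could not make it reach the optimal load of coded caching under uncoded placement, and they introduced a stronger scheme. This paper determines what composite coding does reach. Consider $N\ge3$ files, cache size $M=pN$ with $0<p<1$, and the centralized or decentralized Maddah-Ali–Niesen placement. As the number $K$ of users grows, the best worst-case load of composite coding converges to
$$(1-p)\min\Big\{\frac1p,\ \frac{2N}{2+(N-1)p}\Big\}.$$
This limit always exceeds the optimal one, by a factor whose supremum over $N$ and $p$ is $1/(1-e^{-2})$. For finite $K>N$ and $M=tN/K$ with integer $t$, some uncoded placement lets composite coding reach the optimal load if and only if $N\le2$, $t\le1$ or $t\ge K-N$. For $4\le M<N$, its many-user load optimized over all uncoded placements is exactly $(N-M)/M$. The converses allow arbitrary message splitting and decoding sets, and they also apply to linear delivery with generic coefficients.

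## I. Introduction

In index coding [1], a server broadcasts to receivers that each know some messages and want others. Composite coding [2] bins every subset of the messages at random and then bins the resulting indices. It achieves the capacity region of all multiple unicast problems with at most five messages. It was later strengthened by message splitting [3] and by a third layer of binning [4].

In coded caching [5], [6], the side information is chosen before the demands are known. If the caches store plain file bits, every demand vector defines an index coding problem. The optimal load under this restriction is known [7]–[9]. With more users than files, Yu, Maddah-Ali and Avestimehr [9] attain it by omitting the Maddah-Ali–Niesen (MAN) transmissions that are linear combinations of other ones.

Wan, Tuninetti and Piantanida [10] (see also [11]) tried to obtain the same load from composite coding. They report that the attempt failed, and they prove that composite coding is suboptimal on a six-message index coding instance. That instance does not come from caching. Their work thus leaves a question: *how much of the saving due to repeated demands can composite coding obtain?*

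The closest achievability results are two schemes that predate [9] and can be read as composite codes. The first [8] groups the subfiles of a file according to who caches them among the users not demanding it. It is optimal for two files. The second [12], for $M=N/K$, lets two groups of users decode subfiles of each other's file. On the converse side, Ma and Tuninetti [13] describe the algebraic relations that the coefficients must satisfy when the supports of the transmissions are fixed to the MAN ones. We know of no earlier converse for composite coding in caching beyond the bounds valid for all codes.

**Contributions.** All results concern the worst-case load for large files and two-layer composite coding.

- Theorem 1 gives the exact many-user load under the two MAN placements for $N\ge3$. For $M\ge2N/(N+1)$, composite coding asymptotically obtains none of the saving of [9]. For smaller $M$, the best load is achieved by a new code that combines the ideas of [8] and [12].
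- Theorem 2 lists all corner points at which composite coding is optimal for finite $K>N$, allowing any uncoded placement. The smallest failure is $N=3$, $K=6$, $M=1$.
- Theorem 3 shows that for $4\le M<N$ no other uncoded placement lowers the many-user load.
- Corollary 2 extends the converses to linear codes with arbitrary supports and generic coefficients.

The main tool is a converse specific to composite coding. It weights each message according to the fraction of each demand group that ends up knowing it.

**Paper Outline.** Section II gives the models. Section III proves the many-user formula. Section IV treats arbitrary uncoded placements and generic linear codes. Section V concludes.

**Notation.** We write $[a:b]=\{a,\dots,b\}$ and $x_+=\max(x,0)$. The binary entropy function is $H_2$. Throughout, $q=1-p$, and $\binom nk=0$ unless $0\le k\le n$.

## II. System Models and Related Results

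### A. Caching Problem

A server holds $N$ files of unit size and serves $K>N$ users, each with a cache of size $M$. An uncoded placement divides file $i$ into subfiles $F_{i,W}$, $W\subseteq[1:K]$, where $F_{i,W}$ is cached exactly by the users in $W$. User $k$ then demands file $d_k$. The *group* of file $i$ is $G_i=\{k:d_k=i\}$.

The two MAN placements have $M=pN$.

- **cMAN [5].** Here $p=t/K$ with $t$ an integer, and $|F_{i,W}|=1/\binom Kt$ for $|W|=t$.
- **dMAN [6].** In the limit of large files, $|F_{i,W}|=p^{|W|}q^{K-|W|}$.

By [8], [9], the optimal worst-case load over all uncoded placements and all delivery codes at $M=tN/K$ is
$$R^*[t]=\frac{\binom K{t+1}-\binom{K-N}{t+1}}{\binom Kt}=\sum_{l=1}^N\frac{\binom{K-l}{t}}{\binom Kt}=\sum_{l=1}^N\frac{\binom{K-t}{l}}{\binom Kl},\tag{1}$$
and cMAN attains it. For dMAN the optimal load is
$$R^*_\infty(p)=\frac qp\,(1-q^N),$$
which is also the limit of (1) as $K\to\infty$ with $t/K\to p$.

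### B. Composite Coding

Fix the placement and the demands. Cut each subfile into finitely many *pieces*. A piece $b$ has a size $x_b$, belongs to a file $f(b)$, and is cached by a set $W(b)$ of users. A *composite code* makes two choices.

1. For each piece it chooses the set $V(b)\supseteq W(b)\cup G_{f(b)}$ of users who cache or decode it. The decoding set of user $k$ is then $\mathcal K_k=\{b:k\in V(b)\setminus W(b)\}$.
2. For each nonempty set $P$ of pieces, called a *composite*, it chooses a rate $S_P\ge0$.

Put $V(P)=\bigcap_{b\in P}V(b)$ and $W(P)=\bigcap_{b\in P}W(b)$. The code has load $R$ if, for every user $k$,
$$\sum_{b\in J}x_b\le\sum_{P:\,k\in V(P),\ P\cap J\ne\emptyset}S_P\qquad\text{for all }J\subseteq\mathcal K_k,\tag{2}$$
$$\sum_{P:\,k\notin W(P)}S_P\le R.\tag{3}$$
In our constructions, empty composites are dropped and the rates of repeated composites are added.

If no subfile is cut, (2)–(3) is the closure of the composite coding bound [10, Theorem 1], rescaled to unit file size. For a given placement, let $R_{\rm cc}$ be the best worst-case load without cutting, and $R_{\rm sc}\le R_{\rm cc}$ the best one with cutting. Codes with cutting include time sharing and the enhanced scheme of [3].

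### C. Connecting Composite Coding to Flows

We use three elementary facts.

*Flows.* By the supply–demand form of Hall's theorem, (2) is equivalent to the existence of flows $u_k(b,P)\ge0$ such that
$$\sum_Pu_k(b,P)=x_b\quad(b\in\mathcal K_k),\qquad\sum_bu_k(b,P)\le S_P,\tag{4}$$
where $u_k(b,P)>0$ only if $b\in P\cap\mathcal K_k$ and $k\in V(P)$. In particular, positive flow implies $k\in V(P)\setminus W(P)$.

*Attainment.* Merging all pieces with the same $(f,W,V)$ preserves (3) and (4). Hence $R_{\rm sc}$ and its minimum over placements are values of finite linear programs, and both are attained.

*Symmetry.* Running several codes on disjoint parts of the files averages their placements and at most averages their loads. Averaging over all permutations of users and files therefore does not increase $R_{\rm sc}$. It produces a placement of the form
$$|F_{i,W}|=\frac{\xi_{|W|}}{\binom K{|W|}},\qquad\xi_\tau\ge0,\quad\sum_\tau\xi_\tau=1,\quad\sum_\tau\tau\xi_\tau\le\frac{KM}N.\tag{5}$$

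**Example 1.** The MAN delivery is a composite code without cutting. For each nonempty set $A$ of users, take the composite $\{F_{d_k,A\setminus\{k\}}:k\in A\}$ at the common size of its members. Its load is $(K-t)/(t+1)$ for cMAN and $(q/p)(1-q^K)$ for dMAN, and both tend to $q/p$. The load of the grouping scheme of [8] tends to $q+(N-1)q^2$. For $N=3$, the limits are as follows.

| | MAN | Grouping [8] | Optimal |
|---|---|---|---|
| $M=1$ | $2$ | $14/9$ | $38/27$ |
| $M=3/2$ | $1$ | $1$ | $7/8$ |

We will find the best composite load in both rows. □

## III. The Load of Composite Coding with Many Users

Define
$$\lambda=\min\Big\{\frac1{Np},\ \frac2{2+(N-1)p}\Big\},\qquad L(p)=Nq\lambda.$$
The first term attains the minimum exactly when $p\ge2/(N+1)$.

**Theorem 1 (Many-User Load).** *Let $N\ge3$ and $0<p<1$. For the cMAN and dMAN placements with parameter $p$, and with $g=\lfloor K/N\rfloor$,*
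$$R_{\rm sc}\ \ge\ L(p)\Big(1-\frac N2\sqrt{\frac p{qg}}\Big).\tag{6}$$
*As $K\to\infty$, with $t/K\to p$ in the case of cMAN, both $R_{\rm cc}$ and $R_{\rm sc}$ converge to $L(p)$.*

### A. Converse

Suppose that all groups are nonempty. For a set $U$ of users, define $\theta(U)\in[0,1]^N$ by $\theta_i(U)=|U\cap G_i|/|G_i|$.

Call functions $\phi_1,\dots,\phi_N:[0,1]^N\to[1/N,\infty)$ *admissible* if each is nonincreasing in every coordinate and
$$\sum_iv_i\phi_i(v)\le1\qquad\text{for all }v\in[0,1]^N.\tag{7}$$

**Lemma 1.** *For admissible $\phi$, every composite code satisfies*
$$R\ge\sum_bx_b\sum_{i=1}^N\big[\theta_i(V(b))-\theta_i(W(b))\big]\,\phi_i\big(\theta(V(b))\big).$$

*Proof.* If $b\in P$, then $\theta(V(P))\le\theta(V(b))$ coordinatewise. For $k\in G_i$, monotonicity and (4) therefore give
$$\sum_{b\in\mathcal K_k}x_b\,\phi_i\big(\theta(V(b))\big)\le\sum_{P:\,k\in V(P)\setminus W(P)}S_P\,\phi_i\big(\theta(V(P))\big).$$
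Average over $k\in G_i$ and sum over $i$. The left side becomes the claimed bound. On the right, by (7) and $\phi_i\ge1/N$, the coefficient of $S_P$ is
$$\sum_i\big[\theta_i(V(P))-\theta_i(W(P))\big]\phi_i\big(\theta(V(P))\big)\le\frac1N\sum_i\big[1-\theta_i(W(P))\big].$$
Finally, averaging (3) over $G_i$ gives $\sum_PS_P[1-\theta_i(W(P))]\le R$ for each $i$. ∎

**Lemma 2.** *For $N\ge3$ and $0<p<1$ there are admissible functions $\phi_i\le\lambda$ such that $\sum_i(v_i-p)_+\phi_i(v)\ge q\lambda$ whenever $\max_iv_i=1$.*

*Proof.* Put $z_i=(v_i-p)_+/q\in[0,1]$ and $s=\sum_iz_i$. Define
$$h_i=\max\Big\{2-s+z_i,\ \frac2{\max(2,s)}\Big\},\qquad\phi_i=\max\Big\{\frac1N,\ \frac\lambda2h_i\Big\}.$$
These functions are nonincreasing. Since $h_i\le2$ and $\lambda\ge1/N$, we have $\phi_i\le\lambda$. For $s\ge2$ we have $h_i=2/s$, because $3-s\le2/s$.

Suppose that $v_1=1$, so $z_1=1$. If $s\ge2$, then $\sum_iz_ih_i=2$. If $s\le2$, then $h_1\ge3-s$ and all $h_i\ge1$, so $\sum_iz_ih_i\ge(3-s)+(s-1)=2$. This proves the stated lower bound.

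It remains to check (7). Let $c=\max\{1/N,\lambda/2\}$. We claim that
$$Np\lambda\le1,\qquad\lambda+(N-1)pc\le1,\qquad\big(2+(N-2)p\big)c\le1.\tag{8}$$
The first inequality holds by the definition of $\lambda$, and so do the others if $c=\lambda/2$. Otherwise $c=1/N$, and the third is clear. In this case $\lambda<2/N$, which forces $p>1/2$ or $p>(N-2)/(N-1)$. Since $N\ge3$, either condition gives $(N-1)p\ge1$. The second inequality then follows from
$$\frac1{Np}+\frac{(N-1)p}N-1=\frac{q\,\big(1-(N-1)p\big)}{Np}\le0.$$

We now use $v_i\le p+qz_i$.

*Case $s\ge2$.* All $\phi_i$ equal $\max\{1/N,\lambda/s\}$. If this value is $1/N$, then (7) is clear. Otherwise, by (8),
$$\sum_iv_i\phi_i\le(Np+qs)\frac\lambda s\le\big(2+(N-2)p\big)\frac\lambda2\le1.$$

*Case $s\le2$.* The left side of (7) is at most
$$\Psi(z)=\sum_i(p+qz_i)\max\Big\{c,\ \frac\lambda2(2-s+z_i)\Big\}.$$
For fixed $s$, this is convex in $z$, so it is maximized at a vertex of $\{z\in[0,1]^N:\sum_i z_i=s\}$. Up to permutation, the vertex is $(s,0,\dots,0)$ for $s\le1$ and $(1,s-1,0,\dots,0)$ for $s\ge1$. The corresponding values of $\Psi$ are
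$$(p+qs)\lambda+(N-1)p\max\Big\{c,\frac\lambda2(2-s)\Big\}\qquad(0\le s\le1),$$
$$\max\Big\{c,\frac\lambda2(3-s)\Big\}+\big((N-1)p+q(s-1)\big)c\qquad(1\le s\le2).$$
Each is convex in $s$, so it suffices to consider $s=0,1,2$. The values there are the three left sides in (8). ∎

*Proof of (6).* Choose demands for which every group has at least $g$ users. For a piece $b$, put $v=\theta(V(b))$ and $w=\theta(W(b))$. Then $v_{f(b)}=1$ and $v_i-w_i\ge(v_i-p)_+-(w_i-p)_+$. Lemmas 1 and 2 give
$$R\ge\sum_bx_b\Big(q\lambda-\lambda\sum_i\big(\theta_i(W(b))-p\big)_+\Big).$$
The subfile sizes of each file form a probability law for $W$. Under this law $|W\cap G_i|$ is binomial or hypergeometric, so $\theta_i(W)$ has mean $p$ and variance at most $pq/g$. Hence
$$\mathbb E\big(\theta_i(W)-p\big)_+=\tfrac12\,\mathbb E|\theta_i(W)-p|\le\tfrac12\sqrt{pq/g}.$$
Summing over the $N$ files gives (6). ∎

### B. Achievability

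Example 1 achieves $q/p$ in the limit, so only the other branch of $L$ needs a new code.

Each file is divided into a *carrier* and $N-1$ smaller parts, one for each other file. The two small parts associated with a pair $\{i,j\}$ form a *pool*, which both $G_i$ and $G_j$ decode. The carrier of file $j$ is sent to $G_j$ by the grouping of [8], with all pools involving $j$ superimposed on it. A user outside $G_j$ caches the carrier in a fraction $p$ of these transmissions and uses them to decode its own pool.

Put
$$\alpha=\frac2{2+(N-1)p},\qquad\beta=\frac{p\alpha}2,\qquad\text{so that}\quad\alpha+(N-1)\beta=1.$$
For $U\subseteq A\subseteq[1:K]$, write $\pi_A(U)=p^{|U|}q^{|A|-|U|}$, and let $\pi=\pi_{[1:K]}$.

**Lemma 3.** *Suppose that each piece $b$ has a label $(i,T)$ with $i\in[1:N]$ and $T\subseteq W(b)$. Suppose that the pieces of file $j$ with label $(i,T)$ have total size at most $\alpha\pi(T)$ if $i=j$, and at most $\beta\pi(T)$ if $i\ne j$. Then for all demands there is a composite code on these pieces with load at most $Nq\alpha$.*

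*Proof.* A piece $b$ of file $j$ with label $(i,T)$ belongs to carrier $j$ if $i=j$, and to pool $\{i,j\}$ otherwise. Set $V(b)=W(b)\cup G_i\cup G_j$. Pieces of undemanded files may be left out, since only upper bounds on sizes are used.

Partition the pieces into the following classes.

- For $U\subseteq G_j^c$, the class $C_{j,U}$ contains the pieces of carrier $j$ with $T\setminus G_j=U$.
- For $Y\subseteq(G_i\cup G_j)^c$, the class $Q_{\{i,j\},Y}$ contains the pieces of pool $\{i,j\}$ with $T\setminus(G_i\cup G_j)=Y$.

For each $j$ and each $U\subseteq G_j^c$, use the composite
$$P_{j,U}=C_{j,U}\cup\bigcup_{i\ne j}Q_{\{i,j\},\,U\setminus G_i}\qquad\text{at rate }\ q\alpha\,\pi_{G_j^c}(U).$$
The rates sum to $Nq\alpha$, which gives (3).

Fix $k\in G_j$. This user must decode the uncached parts of carrier $j$ and of the pools $\{i,j\}$. Any piece it does not cache has $k\notin T$.

The uncached part of $C_{j,U}$ has size at most $q\alpha\pi_{G_j^c}(U)$. Serve it from $P_{j,U}$, which has this rate and satisfies $G_j\subseteq V(P_{j,U})$.

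The uncached part of $Q_{\{i,j\},Y}$ has size at most $2\beta q\,\pi_{(G_i\cup G_j)^c}(Y)$. Serve it from the composites $P_{i,U}$ with $U\setminus G_j=Y$ and $k\in U$. Each of them contains the whole class. Moreover $k\in V(P_{i,U})$, because every piece of $P_{i,U}$ outside pool $\{i,j\}$ has $k\in T$. Their total rate is $q\alpha p\,\pi_{(G_i\cup G_j)^c}(Y)$, which suffices since $p\alpha=2\beta$.

User $k$ serves different classes from different composites, so the flows (4) exist. ∎

For dMAN, cutting each subfile in the proportions $\alpha,\beta,\dots,\beta$ and taking $T=W$ already gives $R_{\rm sc}\le Nq\alpha$ for every $K$. We now handle both placements without cutting.

*Proof of the limit in Theorem 1.* By (6) and Example 1, it remains to show that $\limsup R_{\rm cc}\le Nq\alpha$ for $p\le2/(N+1)\le1/2$. Fix $0<p'<p_1<p_2<p$, and let $\alpha',\beta',\pi'$ be defined with $p'$ in place of $p$.

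Let $W$ follow the law given by the subfile sizes, and let $T$ follow $\pi'$. Couple them by drawing their cardinalities independently and taking initial segments of one uniformly random ordering of the users. The event
$$E=\{|T|\le p_1K,\ |W|\ge p_2K\}$$
has probability tending to one, and it implies $T\subseteq W$.

Fix a file $j$. Assign mass $\alpha'\Pr[W,T,E]$ from subfile $F_{j,W}$ to label $(j,T)$, and mass $\beta'\Pr[W,T,E]$ to each label $(i,T)$ with $i\ne j$. Assign the remaining mass to one dummy label. The true labels respect the bounds of Lemma 3 with parameter $p'$, and the dummy receives $o(1)$.

Consider the bipartite graph of positive assignments. Shifting mass around a cycle deletes an edge and preserves the total at every vertex, so we may assume that the graph is a forest. In a forest, the subfiles with two or more neighbors are fewer than the labels, counting the dummy. Hence there are at most $N2^{KH_2(p_1)}$ such subfiles.

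Each of them is adjacent to a true label and so has $|W|\ge p_2K$. For large $K$ its size is at most $2^{-KH_2(p_2)}$. For dMAN this follows from $p\le q$ and $p^{p_2}q^{1-p_2}\le2^{-H_2(p_2)}$. For cMAN it follows from $\binom Kt\ge2^{KH_2(t/K)}/(K+1)$. These subfiles therefore have total size $o(1)$.

Thus, apart from total size $o(1)$, whole subfiles receive true labels. Apply Lemma 3 to them, and send each remaining subfile as a singleton composite. The load is at most $N(1-p')\alpha'+o(1)$ for all demands. Letting $p'\uparrow p$ completes the proof. ∎

**Corollary 1.** *For $N\ge3$ and $0<p<1$ we have $L(p)>R^*_\infty(p)$, and*
$$\max_p\frac{L(p)}{R^*_\infty(p)}=\frac1{1-\big(\frac{N-1}{N+1}\big)^N}.$$
*The maximum is attained at $p=2/(N+1)$. It increases from $8/7$ at $N=3$ to $1/(1-e^{-2})\approx1.157$ as $N\to\infty$.*

*Proof.* For $p\ge2/(N+1)$ the ratio is $1/(1-q^N)$, which exceeds one and decreases in $p$. For smaller $p$ it is $2N/\psi(p)$, where $\psi(p)=(2/p+N-1)(1-q^N)$ and $\psi(0^+)=2N$. We have
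$$\psi'(p)=-\frac2{p^2}\Big[1-q^N-Npq^{N-1}-\binom N2p^2q^{N-1}\Big]<0,$$
because $1-q^N\ge Npq^{N-1}+\binom N2p^2q^{N-2}$. The last claim holds since $N\ln\frac{N+1}{N-1}=2+\frac2{3N^2}+\frac2{5N^4}+\cdots$ decreases to $2$. ∎

**Example 2.** We return to Example 1. At $M=1$, the best many-user composite load under the MAN placements is $3/2$. This is strictly below the load $14/9$ of [8] and strictly above the optimal $38/27$. At $M=3/2$ it is $1$, so no composite code improves on MAN in the limit, although $7/8$ is achievable. □

## IV. Application to Arbitrary Uncoded Placements

### A. Finitely Many Users

**Theorem 2 (When Composite Coding Is Optimal).** *Let $K>N$, $t\in[0:K]$ and $M=tN/K$. If $N\le2$, $t\le1$ or $t\ge K-N$, then cMAN has $R_{\rm cc}=R^*[t]$. In all other cases, every uncoded placement has $R_{\rm sc}>R^*[t]$.*

*Proof.* **The optimal cases.** These follow from known schemes, which we write as composite codes. For $t=0$, send the demanded files. For $t\ge K-N$, the load in Example 1 equals (1).

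For $N\le2$ we follow [8]. For each demanded file $j$ and each $U\subseteq G_j^c$, use the composite $\{F_{j,W}:|W|=t,\ W\setminus G_j=U\}$ at rate $\binom{|G_j|-1}{t-|U|}/\binom Kt$. This rate is the size of the part that any user of $G_j$ lacks. The rates for file $j$ sum to $\binom{K-1}t/\binom Kt$. A user $k\notin G_j$ caches every composite with $k\in U$, and the other rates sum to $\binom{K-2}t/\binom Kt$. So (3) holds with $R=R^*[t]$.

For $t=1$ we follow [12]. For each demanded file $i$, the group $G_i$ decodes the composite $\{F_{i,\{k\}}:k\in G_i\}$, sent at rate $(|G_i|-1)/K$. For each pair of demanded files, $G_i\cup G_j$ decodes the composite
$$\{F_{i,\{k\}}:k\in G_j\}\cup\{F_{j,\{k\}}:k\in G_i\},$$
sent at rate $(|G_i|+|G_j|-1)/K$. In both cases each decoding user caches exactly one member. With $n\le N$ demanded files, the rates sum to $\sum_{l=1}^n(K-l)/K\le R^*[1]$.

**The remaining cases.** Let $N\ge3$ and $2\le t\le K-N-1$, and suppose that some placement has $R_{\rm sc}\le R^*[t]$. We may assume that it has the form (5). Choose demands with
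$$|G_1|=K-N-1\ge t,\qquad G_2=\{a_2,a_2'\},\qquad G_3=\{a_3,a_3'\},$$
and with all other groups singletons. Fix a code of load $R^*[t]$ and its flows. We rederive the acyclic bound of [7], [8] for this code and examine when it is tight.

A *leader sequence* $(k_1,\dots,k_N)$ contains one user from each group, in any order. For a set $U$ of users, let $\iota(U)$ be the least $l$ with $k_l\in U$, or $\infty$ if there is none. Call a piece $b$

- *counted* if $\iota(V(b))<\iota(W(b))$;
- *essential* if $\iota(G_{f(b)})<\iota(W(b))$.

Every essential piece is counted. A counted piece $b$ with $\iota(V(b))=l$ is decoded by $k_l$. If $u_{k_l}(b,P)>0$, then $k_l\in V(P)\subseteq V(b)$, so $\iota(V(P))=l$. Also $k_1\notin W(P)$, since $k_1\notin W(b)$. Each composite is thus charged by at most one leader, and
$$R^*[t]\ \ge\sum_{P:\,k_1\notin W(P)}S_P\ \ge\sum_{b\text{ counted}}x_b\ \ge\sum_{b\text{ essential}}x_b\ =\sum_\tau\xi_\tau R^*[\tau].\tag{9}$$
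By the last expression in (1), $R^*[\tau]$ is strictly decreasing and strictly convex in $\tau$. Indeed, all terms are nonincreasing and convex, the term $l=1$ is strictly decreasing, and the term $l=2$ is strictly convex. Together with (5), this forces $\xi_t=1$. The placement is therefore cMAN, and (9) holds with equality for every leader sequence. We draw two consequences.

**(E1)** *If $x_b>0$ and $V(b)$ meets at least three groups, then $V(b)=W(b)\cup G_{f(b)}$.*

To see this, suppose that some $k\in V(b)$ lies outside $W(b)\cup G_{f(b)}$. If there were $k'\in W(b)\setminus G_{d_k}$, a sequence starting with $(k,k')$ would make $b$ counted but not essential. Hence $W(b)\subseteq G_{d_k}$. Since $W(b)\ne\emptyset$, all such users $k$ belong to the same group, and $V(b)$ meets at most two groups.

**(E2)** *If $S_P>0$ and $k_1\notin V(P)$, then $l=\iota(V(P))$ is finite, and the flow of user $k_l$ sends all of $S_P$ to pieces $b$ with $\iota(V(b))=l$.*

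This is equality in the second step of (9), because $W(P)\subseteq V(P)$.

Now let $W$ consist of $a_2$, $a_3$ and $t-2$ users of $G_1$. Let $b$ be a piece of $F_{1,W}$ of positive size. By (E1), $V(b)=G_1\cup\{a_2,a_3\}$. Choose $k\in G_1\setminus W$ and a composite $P$ with $u_k(b,P)>0$. Then $k\in V(P)\subseteq V(b)$.

We show that $V(P)=V(b)$. If $a_2\notin V(P)$, a sequence starting with $(a_2,k)$ has $\iota(V(P))=2$ and $\iota(V(b))=1$, which contradicts (E2). So $a_2\in V(P)$, and likewise $a_3\in V(P)$. If some $k'\in G_1$ were outside $V(P)$, a sequence starting with $(k',a_2',a_3')$ would miss $V(P)$ entirely, again contradicting (E2).

Finally, apply (E2) to a sequence starting with $(a_2',a_3)$. It gives a piece $b'\in P$ with $u_{a_3}(b',P)>0$, so $a_3\notin W(b')$. Since $V(b')\supseteq G_1\cup\{a_2,a_3\}$, (E1) gives $V(b')=W(b')\cup G_{f(b')}$. Hence $f(b')=3$ and $W(b')\supseteq G_1\cup\{a_2\}$. This set has at least $t+1$ users, whereas $|W(b')|=t$. We have reached a contradiction. ∎

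### B. Many Users

**Theorem 3.** *Fix $4\le M<N$. As $K\to\infty$, the infima of $R_{\rm cc}$ and of $R_{\rm sc}$ over all uncoded placements with cache size $M$ both converge to $(N-M)/M$.*

*Proof.* Example 1 with $t=\lfloor KM/N\rfloor$ gives achievability. For the converse we apply Lemma 1 with
$$\phi_i(v)=\frac1{\max\big\{2,\ \sum_{j\ne i}v_j+\max_{j\ne i}v_j\big\}}.$$

*Admissibility.* These functions are nonincreasing and take values in $[1/N,1/2]$. Order the coordinates so that $v_1\ge v_2\ge\cdots$, and put $s=\sum_iv_i$ and $\delta=v_1-v_2$. If $s\le2$, then (7) is clear. Otherwise put $D=\max(2,s-\delta)$. Then $\phi_1=1/D$, and $\phi_i\le1/(s+\delta)$ for $i\ge2$. Since $v_1/D\le1/2$ and $s+\delta\le D+2\delta$,
$$v_1\phi_1=\frac{v_1}D\le\frac{v_1+\delta}{D+2\delta}\le\frac{v_1+\delta}{s+\delta}=1-\frac{s-v_1}{s+\delta}.$$
This proves (7).

*A pointwise bound.* We claim that, whenever $\max_iv_i=1$ and $0\le p\le\min_iv_i$,
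$$A:=\sum_i(v_i-p)\phi_i(v)\ \ge\ \frac2M-\frac{Np}{M^2}-\frac1N.\tag{10}$$
Assume that $v_1=1$. Put
$$y=Np,\qquad e=\sum_{j\ge2}(v_j-p),\qquad\Lambda=\frac{2M-y}{M^2},$$
so that $s=y+q+e$. Since $y\Lambda\le1$, we have $q\Lambda\ge\Lambda-1/N$. It therefore suffices to show that $A\ge q\Lambda$.

Every $\phi_i$ is at least $1/(s+1)$, so $A\ge(s-y)/(s+1)$. Since $M\ge4$, we also have $1/\max(2,\rho)\ge(2M-\rho)/M^2$ for all $\rho\ge0$. Taking $\rho=\sum_{j\ge2}v_j+\max_{j\ge2}v_j\le y+2e$ gives $\phi_1\ge\Lambda-2e/M^2$. There are three cases.

- If $s+1\le M^2/2$, then $A\ge q(\Lambda-2e/M^2)+2e/M^2\ge q\Lambda$.
- If $s+1>M^2/2$ and $y\le2M-2$, then $A\ge1-2(y+1)/M^2\ge\Lambda\ge q\Lambda$. The middle step uses $y\le2M-2\le M^2-2M-2$.
- If $y>2M-2$, then $A\ge\frac{q+e}{y+1+q+e}\ge\frac q{y+2}\ge q\Lambda$. The last step uses $(y+2)(2M-y)\le4M\le M^2$.

This proves (10).

*Averaging.* Take a placement of the form (5), and demands for which every group has at least $g=\lfloor K/N\rfloor$ users. Let $W$ follow the law given by the subfile sizes. Write $w=\theta(W)$ and $w_{\min}=\min_iw_i$. Apply (10) to each piece with $p=w_{\min}$. Since $\phi_i\le1/2$, Lemma 1 gives
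$$\frac RN\ge\frac2M-\frac{N\,\mathbb Ew_{\min}}{M^2}-\frac1N-\frac12\sum_i\mathbb E(w_i-w_{\min}).$$
By (5), $\mathbb Ew_{\min}\le\mathbb Ew_1\le M/N$. Given $|W|$, each $w_j$ has mean $|W|/K$ and variance at most $1/(4g)$. Hence
$$\mathbb E(w_i-w_{\min})\le\sum_j\mathbb E\Big|w_j-\frac{|W|}K\Big|\le\frac N{2\sqrt g}.$$
It follows that $R\ge(N-M)/M-N^3/(4\sqrt g)$, uniformly over placements. ∎

### C. Generic Linear Delivery

Cut the files into equal packets, each cached or not as a whole by each user. Call a linear delivery *generic* if the nonzero entries of its encoding matrix are algebraically independent. The supports of the transmissions are arbitrary. This models coefficients drawn independently from a large field.

**Corollary 2.** *The lower bounds on $R_{\rm sc}$ in Theorems 1–3 also hold for the load of generic linear delivery, with arbitrary linear decoding.*

*Proof.* The rank of a generic matrix equals the matching number of its bipartite support graph [14]. Fix a user $k$ and delete the columns that it caches. Let $D$ be the remaining desired columns and $I$ the other remaining columns. Decodability means that $\operatorname{rank}(D\cup I)=|D|+\operatorname{rank}(I)$.

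By König's theorem, the support graph of $I$ has a vertex cover of size $\operatorname{rank}(I)$, consisting of a set $X$ of rows and a set $Z$ of columns. Then $X\cup Z\cup D$ is a minimum vertex cover of the graph of $D\cup I$. A maximum matching therefore matches every column of $Z\cup D$ to a row outside $X$. Such a row involves only cached packets and packets in $Z\cup D$.

Take the packets as pieces and set $\mathcal K_k=Z\cup D$. Make the support of each row a composite whose rate is one packet. The matchings give the flows (4), and (3) holds with the load of the linear code. ∎

## V. Conclusion

For $N\ge3$ files and the MAN placements, we found the exact many-user load of composite coding. It loses a factor of up to $1/(1-e^{-2})$ against the optimal load, and for $M\ge2N/(N+1)$ it does no better in the limit than the original MAN delivery. For finite $K>N$, it misses the optimal corner point exactly when $N\ge3$ and $2\le t\le K-N-1$, whatever the uncoded placement. In these cases generic linear coefficients cannot replace the linear dependencies exploited in [9], [10], for any choice of supports.

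Two questions remain open. We have not determined the best many-user load over all uncoded placements when $M<4$. It is not always $L$, since $L$ fails to be convex at $p=2/(N+1)$ and memory sharing improves it there. Our converses also do not cover the three-layer scheme of [4].
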